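# The Limits of Count-Min Sketching for Latent Dirichlet-Categorical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tassarotti, Tristan and Wick showed that an MCMC sampler whose counts are kept in count-min sketches has an equilibrium that approaches the exact one as the sketches grow and the data stay fixed. We ask when this can be strengthened to a bound that is uniform over data sets and applies to sketches smaller than the vocabulary. For collapsed Gibbs sampling, we consider every rule that answers a query by a continuous, symmetric, homogeneous mean of the key's cells, with hash functions either fixed or redrawn at each step. Exactly one of these designs admits such a bound: the geometric mean with fixed hash functions. If an $\varepsilon$ fraction of the tokens collide with a more frequent word, its equilibrium is within $O(\varepsilon\log(1/\varepsilon))$ nats per token of the posterior, however slowly the chain mixes. Every other rule, including the minimum, can lose a constant per token for arbitrarily small $\varepsilon$. In particular, two hash functions can be far worse than one. If the hash functions are redrawn, the sketch may need a width exponential in the number of tokens.

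## 1 Introduction

Bayesian inference for text often requires a table recording how many times each of $V$ words is assigned to each of $K$ components. Tassarotti et al. (2018) proposed storing its rows in count-min (CM) sketches (Cormode and Muthukrishnan, 2005), with approximate counters in the cells. They asked whether small errors could accumulate over iterations and displace the equilibrium. For fixed data, they proved that the equilibrium converges to the exact one as the width tends to infinity and the counter base tends to 1. The theorem has no rate, and its proof takes the width so large that no words collide. At that point the sketch is larger than the table.

General perturbation theory does not close this gap. The usual bounds need the error per step to be small relative to the mixing rate (Rudolf and Schweizer, 2018). Sharper ones assume strong spatial mixing (Lin et al., 2023, 2026). Mixture posteriors are multimodal and in general have neither property. For samplers whose conditionals come from no joint distribution (Heckerman et al., 2000), Takabatake and Akaho (2021) control the conditionals of the equilibrium, but this does not control the weights of its modes. Other analyses of sketched models, such as that of Kveton et al. (2016), concern a fixed stream, so errors are not fed back.

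Our representative model is the mixture of unigrams, with $D$ documents and $N$ tokens in total:

$$
\begin{aligned}
z_d&\sim \mathrm{Uniform}[K] && d\in[D],\\
\theta_k&\sim\mathrm{Dirichlet}(\alpha) && k\in[K],\\
x_{d,j}&\sim\mathrm{Categorical}(\theta_{z_d}) && \text{for each token } j \text{ of document } d.
\end{aligned}
$$

This is the running example of Tassarotti et al., with several tokens per latent variable. We study its collapsed Gibbs sampler (Yin and Wang, 2014). The cells of the sketch are exact, so all error comes from hashing.

The decisive property of a query rule turns out to be whether the score it gives a sequence of tokens depends on their order. If it does, two documents can attract each other with unequal strengths, and a single such pair can drive an arbitrarily large corpus away from its posterior.

**Contribution**

1. We give a non-asymptotic bound on the equilibrium for geometric-mean queries. It needs no mixing assumption and also applies to LDA (§3.1).
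2. We show that every other query rule creates unequal attractions (§3.2). From these we construct corpora on which a vanishing fraction of poorly estimated tokens causes a constant loss per token (§4).
3. We show that redrawing the hash functions defeats every rule. This also shows that the convergence proved by Tassarotti et al. can require width $e^{\Omega(N)}$, even on a vocabulary of constant size (§5).

## 2 Sketching for Collapsed Gibbs Sampling

Let $c_{kv}$ be the number of tokens of word $v$ in class $k$, and let $c_k=\sum_v c_{kv}$. Write $(a)_m=a(a+1)\cdots(a+m-1)$. The posterior is

$$
\pi(z)\propto p(z):=\prod_{k}\frac{\prod_v(\alpha)_{c_{kv}}}{(V\alpha)_{c_k}} .
$$

The sketched sampler stores the totals $c_k$ exactly. For each class it keeps an $l\times w$ array $C_k$, where $C_k[i,a]$ counts the tokens of class $k$ whose word satisfies $h_i(v)=a$. The hash functions $h_1,\dots,h_l:[V]\to[w]$ are independent, uniformly random, and shared by the classes.

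### 2.1 Choice 1: the query rule

A *query rule* is a continuous symmetric function $F:(0,\infty)^l\to(0,\infty)$ satisfying

$$
\min\xi\le F(\xi)\le\max\xi,\qquad F(t\xi)=tF(\xi)\quad(t>0).
$$

Examples are the minimum, the median, the arithmetic mean, and the geometric mean $G(\xi)=(\xi_1\cdots\xi_l)^{1/l}$. When $l=1$, the only rule is $G$, which is plain feature hashing (Weinberger et al., 2009).

Figure 1 gives the sampler. Taking $F=\min$ yields the CM estimate plus $\alpha$. Replacing the query by $\alpha+c_{kv}$ yields the exact sampler.

```
procedure STEP
  choose a document d uniformly; remove its tokens from class z[d]
  for k = 1, ..., K
    weight[k] ← 1
    for each token v of d, in order
      q ← F(α + C_k[1,h_1(v)], ..., α + C_k[l,h_l(v)])
      weight[k] ← weight[k] · q / (Vα + c_k)
      insert v into class k
    remove the tokens of d from class k
  draw z[d] in proportion to weight; insert the tokens of d there
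```
*Figure 1: One step of the sketched sampler.*

### 2.2 Choice 2: the hashing policy

Under *fixed* hashing, the functions $h_i$ are drawn once. Under *fresh* hashing, they are redrawn and the sketches rebuilt before each step, as in the kernel analyzed by Tassarotti et al. In both cases the chain of labels is irreducible and has a unique equilibrium $\hat\pi$. Under fixed hashing, $\hat\pi$ depends on the $h_i$.

Number the words so that their frequencies satisfy $f_1\ge f_2\ge\cdots$, and define the *collision mass*

$$
\varepsilon=\frac1N\sum_v f_v\min\Big\{1,\frac{v-1}{w}\Big\}.
$$

In any one row, this bounds the expected fraction of tokens whose word shares a cell with an earlier word. If $s$ words account for all but a fraction $\delta$ of the tokens, then $\varepsilon\le\delta+s/w$. Thus $\varepsilon$ can be small when $w\ll V$.

A *design* is a query rule together with a hashing policy. Call it *safe* if, for each $K$ and $\alpha$, there is a function $g$ with $g(\varepsilon)\to0$ as $\varepsilon\to0$ such that

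$$
\mathbb E\,\mathrm{KL}(\hat\pi\,\|\,\pi)\le N g(\varepsilon)\qquad\text{for every corpus and every width.}
$$

The divergence differs by at most $D\log K$ from the $\hat\pi$-average of $\log(\max p/p(z))$. For long documents, $\mathrm{KL}/N$ is therefore the excess log-perplexity on the training corpus.

**Theorem 2.1.** *A design is safe if and only if it uses fixed hashing and $F=G$.*

This follows from Theorems 3.1, 4.4 and 5.1. Both lower bounds use the standard inequality, valid for every set $\mathcal S$,

$$
\mathrm{KL}(\hat\pi\,\|\,\pi)\ge\hat\pi(\mathcal S)\log\frac1{\pi(\mathcal S)}-\log2. \tag{1}
$$

## 3 Query Rules: Alternatives and Analysis

### 3.1 Alternative 1: The Geometric Mean

Multiplying evidence across hash rows has a precedent in the Bayesian point queries of Cai et al. (2018). Geometric averaging is also known to be the way of pooling opinions that commutes with Bayesian updating (Genest, 1984). Here it makes the sketched chain an exact Gibbs sampler for a nearby distribution.

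**Theorem 3.1.** *Use fixed hashing and $F=G$. Let $\Delta=\max_z|\log(\hat\pi(z)/\pi(z))|$ and $\kappa=eK^2\max\{\alpha,1/\alpha\}^2$. Then*

$$
\mathbb E\,\mathrm{KL}(\hat\pi\,\|\,\pi)\le\mathbb E\Delta\le N\varepsilon\log(\kappa/\varepsilon).
$$

*If the chain starts from $\pi$, its law at every time is at most $e^{2\Delta}\pi$.*

*Proof.* Define

$$
\hat p(z)=\prod_k\frac{\prod_{i,a}\big((\alpha)_{C_k[i,a]}\big)^{1/l}}{(V\alpha)_{c_k}} .
$$

Inserting a token multiplies this expression by exactly the factor used in Figure 1. The sampler is therefore a Gibbs sampler for $\hat\pi\propto\hat p$.

We have $\log(\hat p/p)=\frac1l\sum_iU_i$, where

$$
U_i(z)=\sum_{k,a}\log(\alpha)_{C_k[i,a]}-\sum_{k,v}\log(\alpha)_{c_{kv}} .
$$

Write $\operatorname{osc}$ for the maximum minus the minimum over $z$. Then $\Delta\le\frac1l\sum_i\operatorname{osc}U_i$.

Fix a row $i$. Call the earliest word hashed to a cell its *leader*, and let $t$ be the number of tokens of non-leaders. Then $\mathbb Et\le\varepsilon N$. Split $C_k[i,a]=m_{ka}+t_{ka}$ into tokens of the leader and other tokens, so that

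$$
U_i=\sum_{k,a}\log(\alpha+m_{ka})_{t_{ka}}-\sum_k\sum_{v\text{ non-leader}}\log(\alpha)_{c_{kv}} .
$$

Each sum expands into $t$ terms of the form $\log(\alpha+j)$ with $j\ge0$. Replacing $\alpha$ by 1 thus changes the oscillation by at most $2t|\log\alpha|$, and gives

$$
\sum_{k,a}\log\binom{m_{ka}+t_{ka}}{t_{ka}}+\sum_{k,a}\log t_{ka}!-\sum_k\sum_{v\text{ non-leader}}\log c_{kv}! .
$$

The first sum lies between $0$ and $\log\binom Nt\le t\log(eN/t)$. If $n_1+\dots+n_K=m$, then $K^{-m}m!\le\prod_k n_k!\le m!$. The totals $\sum_kt_{ka}$ and $\sum_kc_{kv}$ do not depend on $z$, so each of the other two sums has oscillation at most $t\log K$.

Hence $\operatorname{osc}U_i\le t\log(\kappa N/t)$. This is concave and increasing in $t\in[0,N]$, and Jensen's inequality gives the bound. Finally, the inequality $\pi\le e^\Delta\hat\pi$ is preserved when the chain is applied to both sides, and $\hat\pi\le e^\Delta\pi$. ∎

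**Example 1: Gibbs for LDA.** The proof allows every token its own label, and multiplying $p$ and $\hat p$ by a common prior leaves their ratio unchanged. The theorem therefore holds for the collapsed Gibbs sampler of LDA with its word-topic counts sketched. It needs only 2-universal hashing.

**Example 2: Zipfian corpora.** If $f_v/N=O(v^{-s})$ with $1<s<2$, then $\varepsilon=O(w^{1-s})$. The loss per token is $O(w^{1-s}\log(\kappa w))$, uniformly in $N$ and $V$.

### 3.2 Alternative 2: Any Other Rule

Let $x$ and $y$ be token sequences. Insert $x$ one token at a time into a sketch that holds $y$, and let $S(x\mid y)$ be the sum of the values $\log q$ computed as in Figure 1. The *attraction* of $x$ to $y$ is

$$
J(x\mid y)=S(x\mid y)-S(x\mid\varnothing).
$$

For $F=G$, the total $S(y\mid\varnothing)+S(x\mid y)$ depends only on the final sketch, so $J(x\mid y)=J(y\mid x)$. No other rule has this symmetry, even on average.

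**Theorem 3.2.** *Let $F\ne G$. There are a constant $j$, a scale $n=\Theta(w^{3/2})$, and sequences $x_0,x_1$ of length $O(n)$ on disjoint vocabularies such that, in probability as $w\to\infty$,*

$$
J(x_0\mid x_1)/n\to j,\qquad J(x_1\mid x_0)/n\to j+6 .
$$

*The sequences do not depend on the hash functions. Their number of distinct words, divided by $n$, tends to a positive constant.*

The number 6 only fixes the scale $n$. The proof is in Appendix A.

For the minimum, the reason is simple. A sequence of many distinct words raises every cell, and so raises the estimate of every other word. A sequence of few distinct words raises few cells, and the minimum mostly ignores them.

## 4 Failure of Uniform Convergence

Fix $F\ne G$, $\alpha>0$ and $K=3$, and use fixed hashing. Take $j,n,x_0,x_1$ from Theorem 3.2. Let $M$ be a large even integer, held fixed as $w\to\infty$.

We arrange documents in a line whose labels encode particles. Each particle lowers the posterior probability. Particles repel at short range and slide toward the far end, where they cannot leave. The unequal attractions of $x_0$ and $x_1$ inject particles at the near end until the line is full.

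The line is a version of the Ising chain with competing first- and second-neighbor couplings (Elliott, 1961). The use of three anchors to obtain couplings of both signs is borrowed from multiway cut (Dahlhaus et al., 1994). That nonreciprocal couplings drive spin systems out of equilibrium is familiar in physics (Avni et al., 2023).

The corpus has three *anchors*, indexed modulo 3, together with *chain* documents $0,\dots,M+1$ and $2M+5$ *ballast* documents. Chain and ballast documents are called *small*. There are $3M+7\le4M$ of them.

When the anchors are in distinct classes, we name each class after its anchor. Such a state is *legal* if each chain document $i$ has label $i$ or $i+1$ modulo 3. In a legal state, put

$$
b_i=\mathbf 1[z_i=i+1],\qquad \sigma_i=\mathbf 1[b_{i-1}=b_i].
$$

We say that site $i\in\{1,\dots,M+1\}$ holds a *particle* if $\sigma_i=1$. Set $B=|j|+10$ and

$$
H=\sum_{i=1}^{M+1}e_i\sigma_i+B\sum_{i=1}^{M}\sigma_i\sigma_{i+1},\qquad e_i=2-\frac iM\ \ (i\le M),\qquad e_{M+1}=B .
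$$

We first express $H$ through attractions between documents.

**Lemma 4.1.** *There are weights $g_{dd'}\ge0$ on chain-chain and chain-anchor pairs with the following properties.*

1. *On legal states,*
$$
-\sum_{\{d,d'\}} g_{dd'}\mathbf 1[z_d=z_{d'}]=H+(j+6)\mathbf 1[z_0=z_1]-3b_0+\mathrm{const}. \tag{2}
$$
2. *Chain document $i$ has weight zero with anchor $i+2$. Its weight with each other anchor exceeds its total weight with chain documents by at least $|j|+8$.*
3. *The total weight at each chain document is bounded independently of $M$.*

*Proof.* On legal states,

$$
\begin{aligned}
\sigma_i&=1-b_{i-1}-b_i+2b_{i-1}b_i,\\
\sigma_i\sigma_{i+1}&=1-b_{i-1}-b_i-b_{i+1}+b_{i-1}b_i+b_ib_{i+1}+b_{i-1}b_{i+1},\\
\mathbf 1[z_{i-1}=z_i]&=b_{i-1}-b_{i-1}b_i,\\
\mathbf 1[z_{i-1}=z_{i+1}]&=b_{i+1}-b_{i-1}b_{i+1}.
\end{aligned}
$$

The right side of (2) is thus a quadratic polynomial in the bits. Its quadratic monomials are $b_{i-1}b_i$ and $b_{i-1}b_{i+1}$, and their coefficients are positive and bounded. In particular, the coefficient of $b_0b_1$ is $2e_1+B-j-6>0$.

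Use these coefficients as the weights of the corresponding chain pairs. What remains is a constant plus a bounded multiple of each $b_i$. Realize that multiple as the difference between the weights of document $i$ with anchors $i$ and $i+1$. Raising both weights by a large enough constant gives property 2. ∎

We now write the documents.

- For each pair with $g_{dd'}>0$, a new word occurs $\lfloor g_{dd'}n/\log4\rfloor$ times in each of $d$ and $d'$.
- Chain documents 0 and 1 also contain $x_0$ and $x_1$, respectively.
- Each document is padded with repetitions of a word of its own. Small documents have length $\lfloor Ln\rfloor$. Anchors have length $\lfloor an\rfloor$, where $a=5L^2M$.

Here $L\ge3$ is a constant, independent of $M$, large enough to leave room for the padding. Call the words of $x_0$ and $x_1$ *rare* and the other $O(M)$ words *frequent*. For large $w$,

$$
N\le(15L^2+4L)Mn,\qquad \varepsilon\le 1/M. \tag{3}
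$$

The limit $\gamma=\lim V\alpha/n$ does not depend on $M$, and we take $M\ge\max\{8,\gamma\}$. Let $\psi(t)=(t+\gamma)\log(t+\gamma)$, and define

$$
W(z)=\sum_k\psi\Big(\lim_{w\to\infty} c_k/n\Big),\qquad E(z)=W(z)-\sum_{\{d,d'\}} g_{dd'}\mathbf 1[z_d=z_{d'}].
$$

Stirling's formula gives $(\alpha)_{2m}/(\alpha)_m^2=4^mm^{O(1)}$. Applying it also to the denominators of $p$ gives

$$
\frac1n\log\frac{\pi(z)}{\pi(z')}=E(z')-E(z)+o(1). \tag{4}
$$

The sketch changes this energy for only two documents. Define

$$
E_0=E-j\,\mathbf 1[z_0=z_1],\qquad E_1=E-(j+6)\mathbf 1[z_0=z_1],
$$

and $E_d=E$ for every other document. A *best response* of $d$ is a label that minimizes $E_d$ with the other labels held fixed.

**Lemma 4.2.** *With probability $1-o(1)$ over the hash functions, the following holds for all states and documents: an update of that document is a best response with probability $1-o(1)$.*

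*Proof.* The expected number of rare tokens that share a cell with a frequent word is $O(n/w)$. So with probability $1-o(1)$ there are at most $t=n/\sqrt w$ such tokens, no two frequent words share a cell, and the limits in Theorem 3.2 hold up to $o(1)$. Assume these events.

A query for a frequent word with true count $c$ returns a value in $[\alpha+c,\alpha+c+t]$. Successive tokens of the word have distinct values of $c$. Their total error in a log-weight is therefore at most $\sum_{c<N}t/(\alpha+c)=o(n)$.

All but $t$ rare tokens see exactly the cell values used in the definition of $S$. Each remaining token contributes an error of $O(\log w)$. Hence the rare tokens of document 0 contribute

$$
S(x_0\mid\varnothing)+J(x_0\mid x_1)\mathbf 1[k=z_1]+o(n)
$$

to the log-numerator for class $k$, and similarly for document 1. In the exact sampler, their contribution does not depend on $k$.

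Together with (4), this shows that the log-weight of class $k$ is $-nE_d+o(n)$, up to a term independent of $k$. The finitely many values of $E_d$ do not depend on $w$, and $n\to\infty$, so the claim follows. ∎

Let $m_k$ be the number of small documents in class $k$. A state is *balanced* if the $m_k$ differ by at most 1. It is *jammed* if it is legal, balanced, and has particles exactly at sites $2,4,\dots,M$.

**Lemma 4.3.** *Suppose that at each step a uniformly random document makes a best response, with ties broken arbitrarily. From any state, the process enters the jammed set in $O(M^3)$ expected steps and never leaves it.*

*Proof.* The process passes through three stages.

*The anchors separate.* When an anchor is updated, some class contains no other anchor. In units of $n$, that class has size at most $4LM$, whereas a class with another anchor has size at least $a\ge15LM$. Choosing the latter instead of the former raises $W$ by at least

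$$
\int_0^a\log\frac{a+\gamma+t}{4LM+\gamma+t}\,dt\ \ge\ a\log\frac{2a}{a+5LM}\ \ge\ a\log\frac32\ \ge\ 6LM .
$$

The total weight at an anchor is at most $(M+2)L\log4<2LM$. So an updated anchor never joins another anchor. After $O(M)$ expected steps all three have been updated, and they never move again.

*The state becomes legal.* Every class now has size between $a$ and $a+4LM$. Since $\psi''(t)=1/(t+\gamma)$, moving a small document from class $k$ to class $k'$ changes $W$ by

$$
\Delta W=(m_{k'}+1-m_k)\frac{\vartheta}{M}\qquad\text{for some }\vartheta\in[1/7,1/5]. \tag{5}
$$

In particular $|\Delta W|\le1$. By property 2 of Lemma 4.1, a chain document prefers either legal label to its illegal one. After $O(M\log M)$ further expected steps the state is legal, and it remains so.

*The line fills.* Equation (2) and the identities in its proof show that, on legal states and up to terms not involving $z_d$,

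$$
E_0=W+H-3\sigma_1,\qquad E_d=W+H\quad\text{for every other small document } d .
$$

We claim that

$$
\Phi=W+H-3\sum_i\sigma_i
$$

is an ordinal potential (Monderer and Shapley, 1996): a legal move by $d$ changes $\Phi$ and $E_d$ in the same direction.

A move by document 0 toggles $\sigma_1$. A move by document $i\in[1,M]$ toggles $\sigma_i$ and $\sigma_{i+1}$, and a move by document $M+1$ toggles $\sigma_{M+1}$. For ballast moves, moves of document 0, and moves that shift a particle, the changes in $\Phi$ and $E_d$ are equal. Every other move creates an adjacent pair of particles, creates a particle at $M+1$, or reverses one of these. Such a creation raises $E_d$ by at least $B-1$ and $\Phi$ by at least $B-7\ge3$. This proves the claim. It also shows that a best response minimizes $\Phi$ over the document's legal labels.

Next, a legal state has a move that lowers $\Phi$ by at least $1/(7M)$ in each of the following cases, taken in order.

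1. *The state is unbalanced.* The fullest class has more than $M+2$ small documents, so it contains ballast. Move one ballast document to the emptiest class and apply (5).
2. *There are adjacent particles, or a particle at $M+1$.* Remove them.
3. *There is a particle at $i<M$ with sites $i+1$ and $i+2$ empty.* Shift it to $i+1$. Then $\Delta\Phi\le-1/M+2/(5M)$.
4. *Sites 1 and 2 are empty.* Create a particle at site 1. Then $\Delta\Phi\le e_1-3+2/(5M)\le-1$.

If no case applies, there is a particle at site 1 or 2, and each particle at $i<M$ is followed by one at $i+2$. Since $M$ is even and site $M+1$ is empty, the state is jammed.

The range of $\Phi$ over legal states is $O(M)$. Until the state is jammed, each step lowers $\Phi$ by at least $1/(7M)$ with probability at least $1/D$, and no step raises it. This gives the bound $O(M^3)$. Finally, every minimizer of $\Phi$ is jammed, and $\Phi$ is constant on jammed states. The jammed states are therefore exactly the minimizers, and the process cannot leave them. ∎

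We can now prove the lower bound.

**Theorem 4.4.** *Let $F\ne G$, $\alpha>0$ and $K=3$. There are $c,C>0$, depending only on $F$ and $\alpha$, such that the following holds for every sufficiently large even $M$. As $w\to\infty$, the corpora above have $\varepsilon\le1/M$ and $V=\Theta(w^{3/2})$, and with probability tending to 1 over the fixed hash functions,*

$$
\mathrm{KL}(\hat\pi\,\|\,\pi)\ge cN .
$$

*Moreover, from any start and at any time after $CM^3$ steps, the sampler lies with probability at least $0.99$ in a set of posterior probability at most $e^{-cN}$.*

*Proof.* By Lemma 4.2, the sampler can be coupled with a best-response process for any fixed number $T$ of steps, with failure probability $o(1)$. By Lemma 4.3 and Markov's inequality, it is jammed after $T$ steps with probability at least $1-O(M^3/T)-o(1)$, uniformly in the start.

Applying this to the last $T$ steps of a run shows that it is jammed with probability at least $0.99$ at every time after $CM^3$. Starting from $\hat\pi$ and taking $T$ arbitrarily large shows that $\hat\pi(\text{jammed})\to1$.

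A jammed state has $H\ge M/2$. There is also a legal balanced state with $H=0$: let the bits $b_i$ alternate, and use the ballast to balance the classes. The two states have the same $W$. By (2), their values of $E$ differ by at least $M/2-|j|-9\ge M/3$. By (4), $\pi(\text{jammed})\le e^{-nM/4}$ for large $w$. Now apply (1) and (3). ∎

**Example 3: Two hash functions against one.** Run the sampler on these corpora with a CM sketch of any depth $l\ge2$. Run it again using only the first row of that sketch. On every count table and every query, the CM answer lies between the true count and the one-row answer. Nevertheless the CM sampler loses at least $c$ per token, while Theorem 3.1 bounds the expected loss of the one-row sampler by $O(M^{-1}\log M)$. If both start from a posterior sample, the separation appears within $O(M^3)$ steps.

## 5 Fresh Hash Functions

One might expect fresh hashing to average collisions away. However, it also lets the chain wait for a rare, damaging collision. Rare perturbations are known to select among metastable states (Freidlin and Wentzell, 1984). We show that four documents suffice for this to happen.

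**Theorem 5.1.** *Let $K=2$, and fix $\alpha$, $l$ and any query rule. There are constants $r,w_0,c>0$ with the following property. For every multiple $N$ of $4r$, there is a corpus of $N$ tokens over $V=2r+1$ words on which fresh hashing gives*

$$
\mathrm{KL}(\hat\pi\,\|\,\pi)\ge cN\qquad\text{whenever}\quad w_0\le w\le e^{N/(20l)} .
$$

Here $\varepsilon\le V/w$, so no design with fresh hashing is safe.

*Proof.* Choose an integer $r$ with $\frac{2l+1}{r}\log(4er)\le0.1$. Put $n=N/4$ and $m=n/r$. Taking $w_0$ large forces $n$ to be large.

Document 1 repeats a word $v_1$, and document 2 repeats a word $v_2$, each $n$ times. Documents 3 and 4 each contain $r$ words, each repeated $m$ times. One word of document 3 is $v_1$, and all other words are distinct. By Stirling's formula,

$$
\log p(z)=\mathrm{const}-n\sum_kD_k\log D_k+\delta n\,\mathbf 1[z_1=z_3]+O(\log n),
$$

where $D_k$ is the number of documents in class $k$ and

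$$
\delta=(1+1/r)\log(1+1/r)+(\log r)/r\in(0,0.1].
$$

The sum over $k$ penalizes a three-to-one split, relative to an even split, by $n\log(27/16)\approx0.523\,n$. Let $\mathcal A$ and $\mathcal B$ be the sets of labelings with partitions $\{13\mid24\}$ and $\{12\mid34\}$, respectively. Then $\pi(\mathcal A^c)\le e^{-\delta n/2}$.

*Entering $\mathcal B$.* Start in $\mathcal A$. Suppose document 1 is chosen, $v_1$ and $v_2$ collide in every row, and nothing else collides. The sampler then treats $v_1$ and $v_2$ as one word. The log-odds that document 1 moves are $n(\log4-\log(27/16)-\delta)+O(\log n)$, which tends to infinity. If document 4 is chosen next and nothing collides, it joins document 3 with probability tending to 1. The two-step probability of going from $\mathcal A$ to $\mathcal B$ is thus at least $w^{-l}/32$.

*Leaving $\mathcal B$.* Call $(i,v)$ a *hit* if $h_i(v)=h_i(v')$ for some earlier word $v'$. More than $l$ hits occur with probability at most $\binom{lV}{l+1}(V/w)^{l+1}$. Otherwise, at most $2l$ words share a cell with another word. Call these words and $v_1$ *exposed*. Documents 3 and 4 together hold at most $t=(2l+1)m$ tokens of exposed words.

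Let $Q_d$ be the product of the exact query answers when document $d$ is inserted into an empty class. Queries never underestimate, so the product for its current class is at least $Q_d$. We claim that the product for the other class is at most $Q_d(4er)^tn^{O(1)}$.

For $d=1,2$, the document's cells initially hold at most $t$ tokens. The product is therefore at most

$$
(\alpha+t)_n\le(\alpha)_n\binom{n+t}{t}n^{O(1)}\le(\alpha)_n(4er)^tn^{O(1)} .
$$

For $d=3,4$, an unexposed word contributes $(\alpha)_m$. An exposed word contributes at most $(\alpha+4n)^m\le(\alpha)_m(4er)^mn^{O(1)}$. This proves the claim.

Since $(4er)^t\le e^{0.1n}$ and the denominators impose the three-to-one penalty, the odds of moving are at most $e^{-0.4n}\le w^{-2l}$. So each step leaves $\mathcal B$ with probability $O(w^{-l-1})$.

For the stationary chain $Z_0,Z_1,Z_2$, it follows that

$$
\hat\pi(\mathcal A)\frac{w^{-l}}{32}\le\Pr[Z_0\notin\mathcal B,\ Z_2\in\mathcal B]=\Pr[Z_0\in\mathcal B,\ Z_2\notin\mathcal B]=O(w^{-l-1}).
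$$

Hence $\hat\pi(\mathcal A)=O(1/w)$. Applying (1) to $\mathcal A^c$ finishes the proof. ∎

**Example 4: The rate in the convergence theorem.** The kernel in §4 of Tassarotti et al. reads a matrix of CM estimates $\hat c$ once per step and passes it to the exact update. For our sampler, the $s$th occurrence of $v$ in a document then contributes $\alpha+\hat c_{kv}+s-1$. Every estimate in the preceding proof holds for these factors too. Even with exact cells, that chain can therefore remain far from the posterior until $w$ is exponential in $N$.

## 6 Conclusion

Accurate queries do not ensure an accurate equilibrium. Among the designs considered here, only the geometric mean with fixed hashing turns small collision mass into a uniformly small loss. It uses the same cells and updates as count-min, so adopting it changes only the query.

The lower bounds are worst-case statements about the collapsed sampler for mixtures, and their constants are small. We have not proved them for the stochastic EM algorithm for LDA used in the experiments of Tassarotti et al., and they do not contradict those experiments. Whether that algorithm has a uniform guarantee under any query rule remains open.

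## References

Y. Avni, M. Fruchart, D. Martin, D. Seara and V. Vitelli. Nonreciprocal Ising model. arXiv:2311.05471, 2023.

D. Cai, M. Mitzenmacher and R. P. Adams. A Bayesian nonparametric view on count-min sketch. *NeurIPS*, 2018.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 1994.

R. J. Elliott. Phenomenological discussion of magnetic ordering in the heavy rare-earth metals. *Physical Review*, 1961.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

C. Genest. A characterization theorem for externally Bayesian groups. *Annals of Statistics*, 1984.

D. Heckerman, D. Chickering, C. Meek, R. Rounthwaite and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*, 2000.

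B. Kveton, H. Bui, M. Ghavamzadeh, G. Theocharous, S. Muthukrishnan and S. Sun. Graphical model sketch. arXiv:1602.03105, 2016.

N. Lin, Y. Liu and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.

N. Lin, A. Smith and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 2018.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 1986.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.

J. Tassarotti, J.-B. Tristan and M. Wick. Sketching for latent Dirichlet-Categorical models. arXiv:1810.01400, 2018.

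K. Weinberger, A. Dasgupta, J. Langford, A. Smola and J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

J. Yin and J. Wang. A Dirichlet multinomial mixture model-based approach for short text clustering. *KDD*, 2014.

## A Asymmetry of Non-Geometric Query Rules

This appendix proves Theorem 3.2.

**Measuring the difference from $G$.** Let $R=\log F-\log G$. This function is continuous, symmetric and scale invariant, and

$$
|R(\xi)|\le\log(\max\xi/\min\xi). \tag{6}
$$

Let $r$ be the least integer such that $R(\xi)\neq0$ for some $\xi$ with exactly $r$ coordinates above its minimum. Then $1\le r<l$. For $m\in(0,\infty)^r$, define

$$
\rho(m)=\int_0^1R(s+m_1,\dots,s+m_r,s,\dots,s)\,ds ,
$$

which converges by (6). By scale invariance, $t\rho(m/t)$ is the same integral taken over $(0,t)$. If $\rho$ vanished identically, differentiating in $t$ would contradict the choice of $r$. So we can fix $m$ with $\rho(m)\ne0$.

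Since $\rho$ is symmetric, the homogeneous polynomial

$$
\bar\rho(\nu)=\sum_{i_1,\dots,i_r\in[r]}\rho(m_{i_1},\dots,m_{i_r})\,\nu_{i_1}\cdots\nu_{i_r}
$$

has coefficient $r!\,\rho(m)$ on $\nu_1\cdots\nu_r$. It is therefore nonzero at some probability vector $\nu$. Fix this $\nu$, and let $\mu:[0,1]\to(0,\infty)$ be a step function taking the value $m_i$ on an interval of length $\nu_i$.

**The sequences.** Put $u=\lfloor\sqrt w\rfloor$, and let $\lambda>0$ be a small constant to be chosen below.

- The sequence $y$ consists of $uw$ distinct words.
- The sequence $x$ consists of $\lfloor\lambda w\rfloor$ further words. The $i$th is repeated $\lceil u\mu(i/(\lambda w))\rceil$ times consecutively.

For each token, let $\xi$ be the argument of $F$ at its insertion. We replace each summand $\log F(\xi)$ of $S$ by $\log F(\xi/u)$. By homogeneity, this leaves $J$ unchanged. We show that each of the four scores defining $J(x\mid y)$ and $J(y\mid x)$, divided by $uw$, converges in probability.

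**Limits of the means.** Let $P(t)$ have $l$ independent coordinates. Each is the sum of $\mu(\tau)$ over the points $\tau\le t$ of a rate-$\lambda$ Poisson process on $[0,1]$. Let $\mathbf 1$ be the all-ones vector. Apply the law of large numbers to the load from $y$ and the Poisson limit theorem to the load from $x$. This gives the following limits in distribution for $\xi/u$.

| Token | Other sequence absent | Other sequence present |
|---|---|---|
| In $y$, at relative position $s$ | $s\mathbf 1$ | $s\mathbf 1+P(1)$ |
| In $x$, after $su$ copies of the word at relative position $t$ | $s\mathbf 1+P(t)$ | $(s+1)\mathbf 1+P(t)$ |

Giving each token mass $1/(uw)$ yields the limiting measure $ds$ on $(0,1)$ for $y$. For $x$ it yields $\lambda\,ds\,dt$ on $\{0<t<1,\ 0<s<\mu(t)\}$.

To pass to expectations, we bound the second moment of the summand at a uniformly random token. We have $|\log F(\xi/u)|\le\sum_i|\log(\xi_i/u)|$, and $\log^2\zeta=O(\zeta+\zeta^{-1/2})$ uniformly for $\zeta>0$. Also $\mathbb E[\xi_i/u]=O(1)$, so it remains to bound the average of $\mathbb E(u/\xi_i)^{1/2}$.

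For a token of $x$ preceded by $k$ copies of its word, $\xi_i\ge\alpha+k$. For the $k$th token of $y$, the inequality $\mathbb E[1/(1+\mathrm{Bin}(k-1,1/w))]\le w/k$ gives $\mathbb E(u/\xi_i)^{1/2}=O(\sqrt{uw/k})$. In both cases the average over tokens is bounded. The summands are therefore uniformly integrable, and the four normalized means converge to the corresponding integrals of $\mathbb E\log F$.

**Concentration.** For a function of independent variables, the Efron–Stein inequality bounds the variance by half the sum of the expected squared changes caused by redrawing one variable (Steele, 1986).

Here there are $O(uw)$ variables $h_i(v)$. Redrawing one affects only the tokens in the old or new cell of $v$ in row $i$. The number of these tokens has second moment $O(u^2)$, and each summand is $O(\log w)$. Each score therefore has variance

$$
O(u^3w\log^2w)=o\big((uw)^2\big).
$$

It follows that $J(x\mid y)/(uw)$ and $J(y\mid x)/(uw)$ converge in probability to constants $j_x$ and $j_y$.

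**The limits differ.** The same analysis applies to $G$, for which the two attractions are equal. Subtracting it, and using $R(s\mathbf 1)=0$, gives

$$
\begin{aligned}
j_y-j_x={}&\int_0^1\mathbb E\,R(s\mathbf 1+P(1))\,ds\\
&-\lambda\int_0^1\!\!\int_0^{\mu(t)}\mathbb E\big[R((s+1)\mathbf 1+P(t))-R(s\mathbf 1+P(t))\big]\,ds\,dt .
\end{aligned}
$$

Let $Z\sim\mathrm{Poisson}(l\lambda)$ be the total number of Poisson points. By the choice of $r$, every value of $R$ above vanishes unless at least $r$ coordinates have a point. By (6), each is at most $\log(1+Z\max\mu/s)$ in absolute value. The second term is thus $O(\lambda^{r+1})$, as is the contribution of $\{Z>r\}$ to the first.

The only remaining contribution comes from exactly $r$ coordinates having one point each, with no other points. Their jump sizes are independent, and each equals $m_i$ for an index $i$ drawn from $\nu$. Therefore

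$$
j_y-j_x=\binom lr\lambda^re^{-l\lambda}\,\bar\rho(\nu)+O(\lambda^{r+1}),
$$

which is nonzero for small enough $\lambda$.

Let $x_0$ be whichever of $x,y$ has the smaller limiting attraction, and let $x_1$ be the other. With $n=uw\,|j_y-j_x|/6$, the two limits differ by 6. The sequences have $O(n)$ tokens and $(1+o(1))uw$ distinct words, as required. ∎
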